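# On the price of Sybil strategies for funding several public excludable goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazorra showed that the Shapley value mechanism funds one public excludable good with social cost within a factor $\mathcal H_n$ of the optimum, even if agents play undominated Sybil strategies. He left general cost functions open. We prove that a logarithmic guarantee is impossible there.

We consider $m$ goods with a monotone joint cost and at most $n$ agents, where $2\le m\le n/2$. Each agent wants one good and may bid for it under any number of identities. Mechanisms are anonymous and never pay the agents, and every dominated action must be dominated by an undominated one. In the worst case over cost functions, the best ratio in undominated strategies is

$$\Theta\Big(m\log\frac nm\Big)\ \text{ for deterministic mechanisms},\qquad \Theta\Big(\frac{m}{\log m}\log\frac nm\Big)\ \text{ for randomized mechanisms}.$$

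For $m=\lfloor n/2\rfloor$ these are $\Theta(n)$ and $\Theta(n/\log n)$. The lower bounds use one capacity constraint, which is not subadditive, and they allow arbitrary messages and unlimited deficit. The matching mechanisms have no deficit. The randomized one knows $n$ and is individually rational in expectation. For one good, we show that $\mathcal H_n$ is optimal up to a factor $1+o(1)$ among no-deficit mechanisms in this class.

**Keywords:** Permissionless mechanism design, Cost sharing, Sybil strategies, Undominated strategies

## 1 Introduction

Suppose that several communities want to deploy their applications on a common server. Once an application is running, further users cost nothing, and access can be limited to those who pay. The server has room for all the applications but one. Users are known only by their public keys, so a community of a thousand members looks the same as one person with a thousand keys.

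With a single application, Mazorra [12] gave two results. Deterministic mechanisms that remove every incentive to create identities have social cost $\Omega(n)$ times the optimum. However, the Shapley value mechanism keeps its ratio $\mathcal H_n=\sum_{i\le n}1/i$ if fake identities are tolerated and agents only avoid dominated actions. He calls the underlying property *Sybil welfare invariance*, and proposes to study it for general cost functions. Without Sybils, the ratio $\mathcal H_n$ is attainable for every monotone cost function [5]. This suggests two questions:

1. Does tolerating Sybils restore a logarithmic ratio for every monotone cost function?
2. How much can be gained from richer messages, randomization or subsidies?

We answer the first question negatively and the second up to constant factors. The obstruction is visible in the server example. A single user can impersonate a whole community, so she can obtain a slot at the price that the community pays. Two such users cannot both obtain the last slot. Hence many communities must pay a substantial price, whether or not the designer needs the money. Each of them can raise that price only by excluding some members. These losses add up, while the optimum gives up only one application.

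Our contributions concern anonymous mechanisms without positive transfers, in the model of Section 2. In the first two items, $2\le m\le n/2$.

- For a capacity cost, every deterministic mechanism has ratio $\Omega(m\log(n/m))$, and every randomized mechanism has ratio $\Omega(m\log(n/m)/\log m)$ (Theorem 3.4). Neither truthfulness nor cost recovery is assumed.
- No-deficit mechanisms attain both bounds for every monotone cost function, provided that each agent's identities are tied to her good (Theorem 4.3 and Proposition 4.4). The randomized mechanism uses the Shapley rule to sell lottery tickets for access. We impose no limit on running time.
- For subadditive costs the ratio drops to at most $\mathcal H_m(1+\mathcal H_n)$ (Proposition 4.5).
- For one good, no no-deficit mechanism beats $(1-o(1))\ln n$. With unlimited subsidies and known $n$, the optimal deterministic ratio is $(1+o(1))\sqrt{\ln n}$ (Theorem 5.2).

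### 1.1 Organization of the paper

Section 2 gives the model and the solution concept. Section 3 proves the lower bounds, and Section 4 constructs the matching mechanisms. Section 5 returns to one good, and Section 6 concludes. The appendix collects notation and three deferred proofs.

### 1.2 Related work

The efficiency loss of cost sharing was studied by Moulin and Shenker [2], and the social cost objective by Roughgarden and Sundararajan [7]. Dobzinski, Mehta, Roughgarden and Sundararajan [5] proved an $\Omega(\log n)$ bound for randomized truthful mechanisms that recover their cost. We borrow their method of averaging over equal-revenue valuations, and their hybrid mechanism.

Our solution concept is that of [12]. It corresponds to Jackson's bounded mechanisms [1], and the relaxation in Definition 2.1 follows Babaioff, Lavi and Pavlov [6]. Yamashita [9] showed that undominated strategies satisfy one-sided envelope conditions. Lemma 2.2 is a discrete form of his argument.

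The closest model with several groups is that of Bahrani, Garimidi and Roughgarden [11]. They study deterministic truthful auctions with two levels, where the upper level sees one bid per group. They prove a harmonic welfare bound for one item and a linear bound for unit-demand bidders. Our deterministic mechanism combines their two-level construction with the hybrid mechanism. Our lower bounds assume no such structure, and they concern social cost with single-parameter agents. Chen and Zhou [14] study partial access in the two-level model.

Efficiency limits for Sybil-proof auctions appear in [3, 8], and a characterization in [13]. These results require dominant strategies. Gafni and Tennenholtz [10] recover optimal welfare in discrete combinatorial auctions with Sybils under a different, safety-based solution concept.

## 2 Preliminaries

### 2.1 Several public excludable goods

There are $m$ goods and a monotone cost function $C:2^{[m]}\to\mathbb R_+$ with $C(\emptyset)=0$. There are at most $n$ agents. Agent $i$ wants one good and has a private value $v_i\ge0$ for access to it. Good $\ell$ is wanted by $n_\ell$ agents, whose total value is $V_\ell$.

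The *social cost* of an outcome is the cost of the goods that are built plus the value of the agents who are not served. We call the second term the *lost value*. The minimum social cost is

$$\mathrm{OPT}=\min_{K\subseteq[m]}\Big(C(K)+\sum_{\ell\notin K}V_\ell\Big).$$

The public excludable good problem of [5, 12] is the case $m=1$ with cost $1$.

### 2.2 Sybil strategies and dominance

A mechanism has an arbitrary message set for each good. It receives a finite list of identities, each consisting of a good and a message. It then admits some identities and charges payments, possibly at random. A good is built if one of its identities is admitted. The mechanism may depend on $C$ and $n$. We always require:

- *Anonymity:* permuting the list permutes the outcome.
- *No positive transfers* (NPT): payments are non-negative, with finite expectation.

The mechanism has *no deficit* if the payments always cover the cost.

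An *action* $e$ is a finite, possibly empty, multiset of identities for the agent's good. We write $e+e'$ for the union of two actions. An agent is served if one of her identities is admitted, and she pays for all of them. Against the multiset $h$ of all other identities, let $x(e,h)$ be her probability of service and $p(e,h)$ her expected payment. With value $v$, her utility is $u_v(e,h)=v\,x(e,h)-p(e,h)$.

We write $e'\succeq_v e$ if $u_v(e',h)\ge u_v(e,h)$ for all $h$. If the inequality is also strict for some $h$, then $e'$ *dominates* $e$.

**Definition 2.1.** A family of action sets $B_\ell(v)$ is *subweak dominant* if, for every good $\ell$, value $v$ and action $e$, some $e'\in B_\ell(v)$ satisfies $e'\succeq_v e$.

A mechanism is *$\alpha$-approximate under Sybil strategies* if it has such a family for which the expected social cost is at most $\alpha\cdot\mathrm{OPT}$ whenever at most $n$ agents play actions from their sets. It is *$\alpha$-approximate in undominated strategies* if the sets of undominated actions can be taken as this family.

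The second notion is the one in [12], and it implies the first. An $\alpha$-approximate Sybil-proof mechanism also satisfies the first, with $B_\ell(v)$ consisting of the truthful bid. We prove lower bounds for the first notion and upper bounds for both.

### 2.3 Chains of actions

Fix a subweak dominant family, a good $\ell$ and values $0<z_0<\dots<z_J$. Choose $e_0\in B_\ell(z_0)$ with $e_0\succeq_{z_0}\emptyset$. Then choose $e_j\in B_\ell(z_j)$ with $e_j\succeq_{z_j}e_{j-1}$ for $j=1,\dots,J$. We call $(e_j)$ a *chain*.

**Lemma 2.2** (cf. [9]). Fix $h$, and put $x_j=x(e_j,h)$ and $p_j=p(e_j,h)$.

1. If the mechanism is deterministic, then $x_j=0$ implies $p_j=0$. Also, $x_j=1$ implies $x_l=1$ and $p_l\le z_j$ for all $l\ge j$.
2. Let $z_j=\lambda^jz_0$, and draw a value $v$ from these with $\Pr[v\ge z_j]=q^j$, where $q<1\le\lambda q$. Let $x$ and $p$ be the service probability and payment of the corresponding action. Then
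$$\mathbb E[p]\le z_0+\frac{\lambda q-1}{1-q}\,\mathbb E[v(1-x)].$$
If $\lambda q=1$, then also $\mathbb E[p]\le q^Jz_Jx_J$.

*Proof.* The utilities $u_j=z_jx_j-p_j$ satisfy $u_0\ge0$ and $u_j\ge u_{j-1}+(z_j-z_{j-1})x_{j-1}$. With NPT, this gives

$$0\le p_j\le z_jx_j-\sum_{l<j}(z_{l+1}-z_l)x_l. \tag{1}$$

In the deterministic case, $x_j=0$ therefore forces $p_j=0$ and $x_l=0$ for all $l<j$. The payment bound follows by telescoping.

For the second part, let $f_j=\Pr[v=z_j]$ and $\rho=(\lambda q-1)/(1-q)$. Averaging (1) gives

$$\mathbb E[p]\le q^Jz_Jx_J-\rho\sum_{j<J}f_jz_jx_j.$$

The right side equals $z_0$ when all $x_j$ equal $1$. Both claims follow. ∎

## 3 Limits of cost sharing under Sybil strategies

In this section $2\le m\le n/2$, and $C$ is a *capacity cost*:

$$C(K)\le1\ \text{ for all }K\ne[m],\qquad C([m])\ge n.$$

For example, a server of cost $1$ hosts any $m-1$ goods, and hosting all of them costs $n$.

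Fix a mechanism that is $\alpha$-approximate under Sybil strategies, together with its family $B$. If some good is wanted only by one agent of value $1$, then $\mathrm{OPT}\le2$. The expected social cost is then at most $2\alpha$.

### 3.1 Two agents per good

The main idea already gives a linear bound when the only Sybil strategy considered is to submit an action twice.

**Proposition 3.1.** If the mechanism is deterministic, then $\alpha\ge(m-1)/8$.

*Proof.* We may assume $2\alpha<n$. Fix $0<z<1/2$. For each good $\ell$, take a chain $e^\ell_0,e^\ell_1$ for the values $z$ and $n$. Choose $\sigma_\ell\in B_\ell(1)$ with $\sigma_\ell\succeq_1e^\ell_1+e^\ell_1$.

For nonempty $D\subseteq[m]$, define a profile $\Pi_D$ as follows. Each good $\ell\in D$ has one agent, who has value $1$ and plays $\sigma_\ell$. Every other good has two agents, who have values $z$ and $n$ and play their chain actions.

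The social cost of $\Pi_D$ is below $n$. So every agent of value $n$ is served, and some good is not built. For $j\ne\ell$, it follows that one of the two lone agents of $\Pi_{\{j,\ell\}}$ is unserved. Say it is the agent of good $\ell$.

We claim that the agent of value $z$ at good $\ell$ is unserved in $\Pi_{\{j\}}$. Otherwise, by Lemma 2.2, she could switch to $e^\ell_1$ and be served at a price of at most $z$. By anonymity, the other copy of $e^\ell_1$ would pay the same price. In $\Pi_{\{j,\ell\}}$, the action $e^\ell_1+e^\ell_1$ would thus give the lone agent utility at least $1-2z>0$. So would $\sigma_\ell$, which is impossible for an unserved agent.

Each pair of goods therefore produces a distinct exclusion in one of $\Pi_{\{1\}},\dots,\Pi_{\{m\}}$. One of these profiles has at least $(m-1)/2$ exclusions, so $2\alpha\ge z(m-1)/2$. Let $z\to1/2$. ∎

### 3.2 The general bound

Put

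$$\kappa=\lfloor\log_2(n/m)\rfloor,\qquad k=2^\kappa,\qquad \mu=\lceil\log_2m\rceil,\qquad c=1/1728.$$

We do not optimize constants.

A *crowd* for good $\ell$ consists of $k$ agents of that good, each playing an action from her set. For every crowd $g$, fix an action $\sigma(g)\in B_\ell(1)$ with $\sigma(g)\succeq_1 e$, where $e$ is the union of the crowd's actions.

Given crowds $g_1,\dots,g_m$ and a nonempty $D\subseteq[m]$, we now define $\Pi_D$ by replacing each $g_\ell$, $\ell\in D$, with one agent of value $1$ who plays $\sigma(g_\ell)$. This profile has at most $mk\le n$ agents. For $j\ne\ell$, let $P_{\ell j}$ be the expected total payment of $g_\ell$ in $\Pi_{\{j\}}$, and let $\Lambda_{\ell j}$ be its expected lost value. Then

$$\sum_{\ell\ne j}\Lambda_{\ell j}\le2\alpha\qquad\text{for every }j. \tag{2}$$

The first lemma shows that impersonation forces payments, with no budget condition.

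**Lemma 3.2.** Suppose that every crowd has total value at least $L$, where $12\alpha\le L\le n$. Then $P_{\ell j}+P_{j\ell}\ge1/2$ for all $j\ne\ell$.

*Proof.* By Markov's inequality, the social cost of any $\Pi_D$ reaches $L$ with probability at most $1/6$. So in $\Pi_{\{j\}}$, some member of $g_\ell$ is served with probability at least $5/6$.

An agent of value $1$ who replaces $g_\ell$ and submits all its identities thus has utility at least $5/6-P_{\ell j}$. The action $\sigma(g_\ell)$ does at least as well. By NPT, the lone agent of good $\ell$ is served in $\Pi_{\{j,\ell\}}$ with probability at least $5/6-P_{\ell j}$. The same holds with $j$ and $\ell$ exchanged.

If both lone agents are served, then either all goods are built or some crowd is entirely unserved. In both cases the social cost is at least $L$, so this has probability at most $1/6$. Hence

$$(5/6-P_{\ell j})+(5/6-P_{j\ell})\le1+1/6. \qquad∎$$

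Next we find crowds whose payments come with a large lost value. Call a list of $k$ values *rich* if its sum is at least $L$. Call it *robust* if the sum is still at least $L$ after any one entry is deleted.

**Lemma 3.3.** Define

$$(L,\rho)=\Big(n,\ \frac2{c\kappa}\Big)\ \text{ in the deterministic case},\qquad (L,\rho)=\Big(\frac{c\,2^\mu(\kappa+\mu)}{64\mu},\ \frac{2\mu}\kappa\Big)\ \text{ in the randomized case}.$$

Then $L\le n$, and there is a finitely supported distribution of values with the following properties.

1. An agent who draws her value and plays the corresponding action of a chain satisfies, against every $h$,
$$\mathbb E[\min\{p,1\}]\le c/k+\rho\,\mathbb E[v(1-x)].$$
2. A list of $k$ independent draws is robust with probability at least $1/6$.

*Proof.* In both constructions the largest value has probability $1/k$. It is drawn exactly twice with probability $\frac12(1-1/k)^{k-1}>1/6$. So property 2 holds whenever the largest value is at least $L$.

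**Case 1: deterministic mechanisms.** Let $z_j=c2^j/k$ for $0\le j<\kappa$, let $z_\kappa=n$, and let $\Pr[v\ge z_j]=2^{-j}$. We apply Lemma 2.2(1).

If the least served index is some $j<\kappa$, then $\mathbb E[p]\le2^{-j}z_j=c/k$. Otherwise only the largest value can pay, so $\mathbb E[\min\{p,1\}]\le1/k$. In that event

$$\mathbb E[v(1-x)]\ge\sum_{j<\kappa}2^{-j-1}z_j=\frac{c\kappa}{2k}=\frac1{\rho k}.$$

This proves property 1.

**Case 2: randomized mechanisms.** Let $J=\kappa+\mu$ and $q=2^{-\kappa/J}$. For $0\le j\le J$, let $z_j=c2^j/k$ and $\Pr[v\ge z_j]=q^j$. Then $z_J=c2^\mu$ and $L=z_JJ/(64\mu)$. Since $2^\mu<2m$ and $J/\mu\le\kappa+1\le k$, we have $L\le mk\le n$.

For $y\in[0,1]$ we have $2^y-1\le y$ and $1-2^{-y}\ge y/2$. Therefore

$$\frac{2q-1}{1-q}\le\frac{\mu/J}{\kappa/(2J)}=\rho,$$

and Lemma 2.2(2) gives property 1.

It remains to prove property 2 when $z_J<L$. The sum of $k$ draws has mean

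$$M\ \ge\ \frac k2\sum_{j=0}^Jz_jq^j\ =\ \frac c2\sum_{j=0}^J2^{j\mu/J}\ \ge\ \frac c2\cdot\frac J\mu\cdot2^{\mu-1}\ =\ 16L.$$

Here we kept only the terms with $j\ge J-J/\mu$. The variance of the sum is at most $z_JM\le M^2/16$. By Chebyshev's inequality, the sum is at least $M/2\ge 8L$ with probability at least $3/4$. Deleting one entry removes less than $L$, so such a list is robust. ∎

**Theorem 3.4 (Social-cost lower bound).** Let $2\le m\le n/2$ and let $C$ be a capacity cost. Every anonymous NPT mechanism that is $\alpha$-approximate under Sybil strategies satisfies

$$\alpha=\Omega\Big(\frac m{\log m}\log\frac nm\Big).$$

If the mechanism is deterministic, then $\alpha=\Omega(m\log(n/m))$. The constants are absolute, and the deficit is unrestricted.

*Proof.* With $L$ and $\rho$ from Lemma 3.3, it suffices to show that

$$\alpha\ge\min\Big\{\frac L{12},\ \frac{m-1}{576\rho}\Big\}. \tag{3}$$

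Indeed, both terms are $\Omega(m\kappa)$ in the deterministic case and $\Omega(m\kappa/\mu)$ in the randomized case. Assume then that $12\alpha\le L$, and fix a chain for each good.

First consider one crowd with independent values, playing its chain actions against fixed outside identities. Let $P=\sum_ip_i$ be its expected payment and $\Lambda$ its expected lost value, given the values.

Let $A_i$ be the event that the members other than $i$ have total value at least $L$. This event does not depend on $v_i$. It contains the event that the crowd is robust, and it implies that the crowd is rich. Apply Lemma 3.3(1) to each member, with the values of the others fixed. By NPT,

$$\mathbb E\big[\min\{P,1\}\mathbf 1_{\rm robust}\big]\le\sum_i\mathbb E\big[\min\{p_i,1\}\mathbf 1_{A_i}\big]\le c+\rho\,\mathbb E\big[\Lambda\mathbf 1_{\rm rich}\big].$$

Dividing by $\Pr[\text{rich}]\ge1/6$ gives

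$$\mathbb E\big[\min\{P,1\}\mathbf 1_{\rm robust}\mid\text{rich}\big]\le6c+\rho\,\mathbb E[\Lambda\mid\text{rich}]. \tag{4}$$

Now draw $g_1,\dots,g_m$ independently, each conditioned on being rich. In $\Pi_{\{j\}}$, the identities outside $g_\ell$ are independent of $g_\ell$. So (4) applies to $P_{\ell j}$ and $\Lambda_{\ell j}$.

By Lemma 3.2, $\min\{P_{\ell j},1\}+\min\{P_{j\ell},1\}\ge1/2$ for every draw. Both $g_j$ and $g_\ell$ are robust with probability at least $1/36$. Hence

$$\frac1{72}\le12c+\rho\,\mathbb E[\Lambda_{\ell j}+\Lambda_{j\ell}].$$

As $12c=1/144$, every pair has $\mathbb E[\Lambda_{\ell j}+\Lambda_{j\ell}]\ge1/(144\rho)$. Summing over pairs and using (2), we get $\binom m2/(144\rho)\le2\alpha m$. This proves (3). ∎

The only Sybil strategy in the proof is to submit what several agents of the same good could submit. So the theorem remains true if agents may also send identities to other goods.

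A truthful mechanism is Sybil welfare invariant in the sense of [12] if its undominated actions form a subweak dominant family and never give a higher social cost than truthful bidding.

**Corollary 3.5.** For a capacity cost with $m=\lfloor n/2\rfloor\ge2$, every anonymous NPT mechanism that is Sybil welfare invariant has ratio $\Omega(n/\log n)$ already on truthful bids. If it is deterministic, its ratio is $\Omega(n)$.

**Observation 3.6.** In this regime, tolerating Sybils improves the deterministic ratio by at most a constant factor, because the following mechanism is Sybil-proof and $n$-approximate for every monotone $C$. Take the least $t\ge0$ with

$$C(\{\ell:\text{some bid for }\ell\text{ exceeds }t\})\le t,$$

and serve the bids above $t$ at price $t$. There is no deficit.

Let $t_\infty$ be the price that an agent would face with one infinite bid. Any action that gets her served costs at least $t_\infty$, and a truthful bid above $t_\infty$ is served at exactly that price. This proves Sybil-proofness. With truthful bids $t\le\mathrm{OPT}$, because an optimal solution builds every good that has a bid above $\mathrm{OPT}$. The social cost is at most $nt$.

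## 4 Optimal mechanisms under Sybil strategies

Now let $C$ be any monotone cost function. Following [11], we compute one bid $R_\ell$ for each good, select goods from these bids, and share the price of each selected good among its users.

### 4.1 Selecting the goods

> **Selection rule** (the hybrid mechanism of [5])
>
> 1. Choose $K_1$ minimizing $C(K_1)+\sum_{\ell\notin K_1}R_\ell$. Break ties by a fixed order on sets.
> 2. Select the largest $K\subseteq K_1$ such that $R_\ell\ge C(K_1)/|K|$ for all $\ell\in K$.

**Lemma 4.1.** With the other bids fixed, the bids with which $\ell$ is selected form an interval $I_\ell$, equal to $[\tau_\ell,\infty)$ or $(\tau_\ell,\infty)$. Moreover, $\sum_{\ell\in K}\tau_\ell\ge C(K)$.

If $R_\ell\le V_\ell$ for all $\ell$, and $K^\star$ attains $\mathrm{OPT}$, then

$$C(K)\le\mathrm{OPT},\qquad \sum_{\ell\notin K}R_\ell\le\mathcal H_m\mathrm{OPT},\qquad \tau_\ell\le\mathrm{OPT}\ \text{ for all }\ell\in K^\star.$$

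The proof is in the appendix.

### 4.2 Selling tickets

The mechanism has two parameters. One is an integer quorum $Q\ge1$. The other is a random positive integer $Z$ whose probabilities $\Delta_j=\Pr[Z=j]$ are non-increasing, with $\Delta_Q>0$. Put $a(d)=\Pr[Z\le d]$.

> **Ticket mechanism**
>
> 1. Each identity submits ticket bids $b_1\ge b_2\ge\dots\ge0$ with $jb_j\to0$.
> 2. For each good $\ell$, merge its ticket bids into $\beta_1\ge\beta_2\ge\cdots$. Set $R_\ell=\max_{s\ge Q}s\beta_s$, or $R_\ell=0$ if there are no bids.
> 3. Run the selection rule. Identities of unselected goods are rejected and pay nothing.
> 4. If $\ell$ is selected and $\tau_\ell=0$, admit all its identities for free.
> 5. If $\ell$ is selected and $\tau_\ell>0$, take the largest $s$ with $s\beta_s\in I_\ell$. The $s$ highest bids each buy a ticket at price $\tau_\ell/s$. Draw $Z$ once, and admit the identities that hold at least $Z$ tickets.

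The maxima exist because $s\beta_s\to0$. In step 5 we have $s\ge Q$, and the winning bids are exactly those with $sb\in I_\ell$. Indeed, $s\beta_{s+1}\in I_\ell$ would contradict the maximality of $s$. Each selected good raises exactly $\tau_\ell$, so there is no deficit.

For a value $v$, put $b_j^*=v\Delta_j$ and $\bar b_j=v\,a(j)/j$. Both sequences are non-increasing, $b^*\le\bar b$, and $jb^*_j\to0$. Call an action *regular* if it consists of one identity with

$$b^*_j\le b_j\le\bar b_j\qquad\text{for all }j.$$

For $Z\equiv1$ this reads $b_1=v$ and $b_j\le v/j$. These are the conditions defining the set $B(v)$ in [12], whose truncation argument we now extend.

**Lemma 4.2.** The regular actions form a subweak dominant family, and they always give non-negative expected utility. If all agents of good $\ell$ play regular actions, then $R_\ell\le V_\ell$.

*Proof.* Merging an agent's identities into one sequence $b$ leaves her payment unchanged. It cannot lower her probability of service, since all identities face the same $Z$. We compare $b$ with the regular action

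$$b'_j=\max\{b_j^*,\min\{b_j,\bar b_j\}\}.$$

The case $v=0$ is immediate, so let $v>0$. The interval $I=I_\ell$ and its endpoint $\tau$ do not depend on her action. If $\tau=0$, then $b'_Q>0$ ensures selection, and $b'$ gives the largest possible utility $v$.

Let $\tau>0$. For each $s$, let $d(s),d'(s),d^*(s),\bar d(s)$ count the entries $y$ of $b,b',b^*,\bar b$ that satisfy $sy\in I$. Then $d'=\max\{d^*,\min\{d,\bar d\}\}$.

Buying $j$ tickets at price $\tau/s$ gives utility $U_s(j)=v\,a(j)-j\tau/s$. This is maximized at $j=d^*(s)$. It is non-negative for $j\le\bar d(s)$ and non-positive for $j>\bar d(s)$. In particular, $b'$ never gives negative utility.

Suppose that $b$ gives positive utility, with $s_0$ tickets sold. Then $d(s_0)\le\bar d(s_0)$, so $d'(s_0)=\max\{d^*(s_0),d(s_0)\}\ge d(s_0)$. Under $b'$ the good is therefore still selected, and some number $s_1\ge s_0$ of tickets is sold.

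**Case 1: $s_1=s_0$.** The agent buys either the same number of tickets as before or the optimal number.

**Case 2: $s_1>s_0$.** Selling $s_1$ tickets was impossible under $b$, so $d'(s_1)>d(s_1)$. This forces $d'(s_1)=d^*(s_1)$. Her utility is $\max_jU_{s_1}(j)\ge\max_jU_{s_0}(j)$.

Thus $b'\succeq_vb$.

Finally, suppose that a regular agent $i$ owns $d_i$ of the $s$ highest bids. Then $d_i\beta_s\le v_ia(d_i)\le v_i$. Summing over agents gives $s\beta_s\le V_\ell$. ∎

### 4.3 Social cost

**Theorem 4.3 (Social-cost upper bound).** For every monotone $C$, the ticket mechanism is anonymous, satisfies NPT and has no deficit. It has the following ratios under Sybil strategies.

1. With $Q=1$ and $Z\equiv1$, it is deterministic and $\big(2+m\log_2(1+n/m)\big)$-approximate. It does not need to know $n$.
2. If $2\le m\le n/2$, there are $Q$ and $Z$, depending only on $m$ and $n$, for which it is $O\big(\frac m{\log m}\log\frac nm\big)$-approximate.

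*Proof.* Let all agents play regular actions. By Lemmas 4.1 and 4.2, the building cost is at most $\mathrm{OPT}$. The goods outside $K^\star$ have total value at most $\mathrm{OPT}$. It remains to bound the value lost at the goods in $K^\star$.

**Part 1.** Sort the values at good $\ell$ as $v_1\ge v_2\ge\cdots$. Every agent's first bid equals her value, so $iv_i\le i\beta_i\le R_\ell$.

If $iv_i>\tau_\ell$, then the good is selected and agent $i$ is served: either access is free, or $s\ge i$ tickets are sold and $sv_i\in I_\ell$. Hence every unserved agent has $iv_i\le\min\{R_\ell,\tau_\ell\}$, and

$$\text{the value lost at good }\ell\text{ is at most }\ \mathcal H_{n_\ell}\min\{R_\ell,\tau_\ell\}. \tag{5}$$

The ratio is therefore at most $2+\sum_\ell\mathcal H_{n_\ell}$. The claim follows from $\mathcal H_j\le\log_2(1+j)$ and concavity.

**Part 2.** Put

$$r=\frac nm,\qquad \theta=\frac{\ln m}{2\ln(9r)},\qquad Q=\lceil(1+\theta)r\rceil,\qquad G(d)=\Pr[Z>d]=\prod_{j=1}^d\frac j{j+\theta}.$$

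Then $\Delta_{d+1}=G(d)\,\theta/(d+1+\theta)$, which decreases in $d$. If a regular agent's $(d+1)$-st bid is at most $t$, then $v\Delta_{d+1}\le t$. Equivalently,

$$v\,G(d)\le\frac t\theta\,(d+1+\theta). \tag{6}$$

*Selected goods.* If $\tau_\ell=0$, no value is lost. Otherwise let agent $i$ buy $d_i$ tickets at price $t$. Her next bid is at most $t$. Also $t\sum_id_i=\tau_\ell$ and $t\le\tau_\ell/Q$. By (6), the expected lost value is

$$\sum_iv_iG(d_i)\le\frac{\tau_\ell}\theta\Big(1+\frac{n_\ell}r\Big). \tag{7}$$

*Unselected goods.* Put $t=R_\ell/Q\ge\beta_Q$, and let $d_i$ count agent $i$'s bids above $t$. Then $\sum_id_i<Q$. If $d_i=0$, then (6) gives $v_i\le R_\ell/(\theta r)$. If $d_i\ge1$, it gives $v_i\le td_i(2+\theta)/(\theta G(Q))$. Since $R_\ell\le\tau_\ell$, we obtain

$$V_\ell\le\frac{\tau_\ell}\theta\cdot\frac{n_\ell}r+R_\ell\,\frac{2+\theta}{\theta\,G(Q)}. \tag{8}$$

To estimate $G(Q)$, note that $1+Q/\theta\le3r(1+1/\theta)$. Hence

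$$\ln\frac1{G(Q)}\le\int_0^Q\ln\Big(1+\frac\theta y\Big)dy=Q\ln\Big(1+\frac\theta Q\Big)+\theta\ln\Big(1+\frac Q\theta\Big)\le\theta+\theta\ln(3r)+1\le1+\frac{\ln m}2.$$

So $1/G(Q)\le3\sqrt m$. Summing (7) and (8) over $K^\star$ and applying Lemma 4.1, the ratio is at most

$$2+\frac{2m+3\sqrt m\,\mathcal H_m(2+\theta)}\theta.$$

Since $\theta\le\ln m$, this is $O(m/\theta)$, as required. ∎

Theorem 4.3 uses the first notion of Definition 2.1. A small extension gives the second.

**Proposition 4.4.** Each mechanism of Theorem 4.3 can be given additional messages so that it attains the same ratio in undominated strategies. The extension preserves anonymity, NPT, the no-deficit property and, in part 1, determinism.

Together with Theorem 3.4, this determines both optimal ratios up to constant factors, under both notions. The next result shows that the polynomial lower bound requires a cost that is not subadditive.

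**Proposition 4.5.** If $C$ is monotone and subadditive, some deterministic anonymous NPT mechanism has no deficit and is $\mathcal H_m(1+\mathcal H_n)$-approximate in undominated strategies.

Both propositions are proved in the appendix.

## 5 Optimality of the Shapley value mechanism for one good

Let $m=1$ and let the cost be $1$. The guarantee $\mathcal H_n$ in [12] is compared there with lower bounds for truthful mechanisms. The Sybil extension of the Shapley value mechanism is not truthful, so those bounds leave open whether another non-truthful mechanism does better. We settle this to first order by combining [5] with [9], and then use Sybil strategies to treat subsidies.

**Lemma 5.1.** Let $0<\eta\le1$. Suppose that, at every profile, the expected revenue is at least $\eta$ times the probability of building. If the mechanism is $\alpha$-approximate under Sybil strategies, then $\alpha\ge(1-o(1))\,\eta\ln n$, uniformly in $\eta$.

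*Proof.* Fix $0<\varepsilon<1/2$ and let $n$ be large. In Lemma 2.2(2), take $\lambda=1/q=1+\varepsilon$ and $z_0=(1-\varepsilon)\eta/n$. Let $J$ be the largest index with $z_J\le\varepsilon^4\eta$.

Draw $n$ independent values, and let the agents play their chain actions. Let $X$ be the probability of building given the values. Let $T$ be the total value of the agents who drew $z_J$. Then $\mathbb E[T]=(1-\varepsilon)\eta$ and $\operatorname{Var}T\le z_J\mathbb E[T]\le\varepsilon^4\eta^2$. By Lemma 2.2(2), the expected revenue is at most $\mathbb E[TX]$. Therefore

$$\eta\,\mathbb E[X]\le\mathbb E[TX]\le(1-\varepsilon)\eta\,\mathbb E[X]+\varepsilon^2\eta,$$

so $\mathbb E[X]\le\varepsilon$.

The total value $V$ of all agents has mean

$$M=nz_0\big(1+J(1-q)\big)\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\eta\ln n,$$

and its variance is at most $\eta M$. Since $\mathrm{OPT}\le1$,

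$$\alpha\ge\mathbb E[V(1-X)]\ge(1-\varepsilon)M-\sqrt{\eta M}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 5.2.** For one good of cost $1$, the following hold for anonymous NPT mechanisms, under either notion of Definition 2.1.

1. Every mechanism, possibly randomized, whose expected revenue covers its expected cost at every profile has ratio at least $(1-o(1))\ln n$.
2. If deficits are unrestricted and $n$ is known, the optimal deterministic ratio is $(1+o(1))\sqrt{\ln n}$.

*Proof.* Part 1 is Lemma 5.1 with $\eta=1$.

For part 2, suppose that a deterministic $\alpha$-approximate mechanism builds the good at some profile with revenue $P<1/\alpha$. A lone agent with value $v\in(P,1/\alpha)$ gets positive utility by submitting that entire profile. So some action in her set gets her served. The social cost is then $1>\alpha v$, a contradiction. Lemma 5.1 thus applies with $\eta=1/\alpha$, and gives $\alpha^2\ge(1-o(1))\ln n$.

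Conversely, run the deterministic ticket mechanism with $I=[\eta,\infty)$, where $\eta=\mathcal H_n^{-1/2}$. Let $V$ be the total value. By Lemma 4.2, the good is built only if $V\ge\eta$. If $V\le1$, the social cost is at most $V/\eta+V$. If $V>1$, it is at most $1+\eta\mathcal H_n$ by (5). The ratio is at most $1+\sqrt{\mathcal H_n}$ in both cases. The extension of Proposition 4.4 applies unchanged. ∎

## 6 Conclusion

For one good, the Shapley value mechanism is asymptotically optimal among no-deficit mechanisms under the solution concept of [12]. For several goods that compete for capacity, a deterministic mechanism can be forced to lose a harmonic sum at a constant fraction of the goods at once. Randomization saves a factor of order $\log m$ and no more. For $2\le m\le n/2$, subsidies change the worst-case ratio by at most a constant factor.

Two questions remain. For subadditive costs, we do not know whether the factor $\mathcal H_m$ in Proposition 4.5 is needed. Also, the upper bounds of Section 4 tie each identity to its owner's good. The lower bounds hold without this restriction, but we do not know whether they are then tight for all $m$.

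## A Appendix

### A.1 Notation

| Symbol | Description |
|---|---|
| $m,\ n$ | Number of goods, and bound on the number of real agents |
| $n_\ell,\ V_\ell$ | Number and total value of the agents of good $\ell$ |
| $B_\ell(v)$ | Action set of an agent of good $\ell$ with value $v$ |
| $P_{\ell j},\ \Lambda_{\ell j}$ | Payment and lost value of crowd $\ell$ when good $j$ has a lone agent |
| $R_\ell,\ I_\ell,\ \tau_\ell$ | Bid, interval of winning bids and threshold of good $\ell$ |
| $a(d),\ G(d)$ | Probabilities of admission and of rejection with $d$ tickets |
| $b^*,\ \bar b$ | Lower and upper limits of a regular action |

### A.2 Proofs

**Proof of Lemma 4.1.** The subsets that satisfy the condition in step 2 are closed under union, so $K$ is well defined.

Suppose that $\ell\in K$ raises its bid. In step 1, this worsens exactly the sets that omit $\ell$, so $K_1$ is unchanged. The new selected set $K'$ contains $K$. The old bid of $\ell$ was already at least $C(K_1)/|K'|$, so $K'$ satisfied the condition before, and $K'=K$.

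Thus the winning bids of $\ell$ are closed upwards, and all of them give the same $K_1$ and $K$. For $\ell\in K$ it follows that $\tau_\ell\ge C(K_1)/|K|$. So the thresholds cover $C(K)$.

For any set $K^\star$, put $W=C(K^\star)+\sum_{\ell\notin K^\star}R_\ell$. Step 1 gives

$$C(K_1)+\sum_{\ell\notin K_1}R_\ell\le W.$$

In particular $C(K)\le W$. A good of $K_1\setminus K$ with the $i$-th highest bid in $K_1$ bids less than $C(K_1)/i$. Hence $\sum_{\ell\notin K}R_\ell\le\mathcal H_mW$.

If $\ell\in K^\star$, then $W$ does not depend on $R_\ell$. A bid above $W$ puts $\ell$ in $K_1$ and exceeds $C(K_1)$, so it wins. Therefore $\tau_\ell\le W$.

Taking $K^\star=[m]$ shows that every threshold is at most $C([m])$. For an optimal $K^\star$, the assumption $R_\ell\le V_\ell$ gives $W\le\mathrm{OPT}$. ∎

**Proof of Proposition 4.4.** The argument works for any selection rule whose winning bids are intervals as in Lemma 4.1, with thresholds at most $\bar C=C([m])$.

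We first check that $v-u_v(b^*,h)$ is bounded over all $v$ and $h$. If the good is unselected, then $Qv\Delta_Q\le R_\ell\le\bar C$. If it is selected, the agent pays at most $\bar C$. Her lost value is then at most $\bar C$ in the deterministic mechanism, and at most $\bar C(2+\theta)/\theta$ in the randomized one, by (6). So we can fix $F>\bar C$ such that $u_v(b^*,h)>v-F$ always.

For each good, add messages called *probes*, indexed by pairs $(t,j)$ with $t>0$ and $j$ a non-negative integer. A probe pays $F$ and is never admitted.

- If there is no probe, run the ticket mechanism.
- If there are two or more probes, admit nobody and sell nothing.
- If there is exactly one probe $(t,j)$, count the ticket bids for its good that exceed $t$. If there are at least $j$, each of them buys a ticket at price $t$, and admission is decided by $Z$. Nothing else is sold.

The fee $F$ covers any building cost. Fix a value $v$. Let $d,d',d^*,\bar d$ now count the entries of $b,b',b^*,\bar b$ that exceed $t$, and put $U(j)=v\,a(j)-jt$. Call $t$ *generic* if it differs from all entries of $b^*$ and $\bar b$.

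*Regular actions remain subweak dominant.* They give non-negative utility against probes, since they buy at most $\bar d$ tickets.

An action containing a probe is always strictly worse than $b^*$. It gives at most $v-F$ if no opponent sends a probe, and at most $-F$ otherwise.

For an action $e$ without probes, form $b$ and $b'$ as in Lemma 4.2. If $b$ gives positive utility against a probe, then $d\le\bar d$, so $d'=\max\{d^*,d\}$. The sale still takes place under $b'$, and $U(d')\ge U(d)$. Hence $b'\succeq_vb\succeq_ve$.

*Regular actions are undominated.* Suppose that a regular action $b$ is dominated. By the previous step, it is dominated by another regular action $b'$. Choose a generic $t$ with $d\ne d'$. Both counts lie between $d^*$ and $\bar d$.

If $d<d'$, then $b$ is strictly better when the only other identity is the probe $(t,0)$. If $d>d'$, let the only other identity be the probe $(t,d)$. Then $b$ gives $U(d)>0$, while $b'$ gives zero. Both cases contradict domination. So the undominated actions contain the regular ones and form a subweak dominant family.

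*Undominated actions obey the same bound.* An undominated action $e$ contains no probe. Since $b'\succeq_vb\succeq_ve$, these three actions always give equal utility.

Test them against the single probe $(t,0)$, with $t$ generic. If $d<d^*$, then $U(d)<U(d^*)=U(d')$. If $d>\bar d$, then $U(d)<0\le U(d')$. So $d=d'$ for all generic $t$, which means $b=b'$.

Thus $e$ submits the same ticket bids as the regular action $b'$. The two actions give the same selected set, the same payments and the same outcomes for other agents. They also give the agent equal utility, and hence equal lost value. The proof of Theorem 4.3 bounds the cost of the whole selected set, so its bound applies to every undominated profile. ∎

**Proof of Proposition 4.5.** Use the deterministic ticket mechanism with the following greedy selection rule, in the spirit of [4].

Initially all goods are active. In each round, choose a nonempty set $T$ of active goods that minimizes $t=C(T)/|T|$, with fixed tie-breaking. If $R_\ell\ge t$ for all $\ell\in T$, select and deactivate all of $T$. Otherwise, reject and deactivate the first good of $T$ with $R_\ell<t$.

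The prices $t$ never decrease. Let $\tau_\ell\le C([m])$ be the price at which $\ell$ would be selected with an infinite bid. Any bid of at least $\tau_\ell$ gives the same run, and any smaller bid leads to rejection. So $I_\ell=[\tau_\ell,\infty)$. By subadditivity, $C(K)\le\sum_{\ell\in K}\tau_\ell$, and there is no deficit.

Lemma 4.2 and (5) use only the form of $I_\ell$, so they still hold. Assign to each good its lost value, plus $\tau_\ell$ if it is selected. These amounts cover the social cost.

A good outside $K^\star$ is assigned at most $2V_\ell$. Now consider a good $\ell\in K^\star$ that is deactivated at price $t$, in a round that begins with $j$ goods of $K^\star$ active. Then $\min\{R_\ell,\tau_\ell\}\le t\le C(K^\star)/j$. By (5), it is assigned at most $(1+\mathcal H_n)C(K^\star)/j$. Summing over all goods, the social cost is at most

$$\mathcal H_m(1+\mathcal H_n)\,C(K^\star)+2\sum_{\ell\notin K^\star}V_\ell\ \le\ \mathcal H_m(1+\mathcal H_n)\,\mathrm{OPT}.$$

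Adding probes as in Proposition 4.4 gives the same bound in undominated strategies. ∎
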